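\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Pressure-free Stokes eigenfunctions:\\ a characterization of balls and spherical shells}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the eigenfunctions with constant pressure of the Dirichlet Stokes operator in a smooth, bounded, connected domain of $\R^3$. In a ball, or between two concentric spheres, they make up asymptotically one half of the spectrum. We prove that in every other domain their proportion tends to zero at a power rate. If, in addition, the boundary has a contact of infinite order with a sphere or a plane, or fails to be analytic on a set of Hausdorff dimension greater than one, their counting function is $O(\lambda)$, and this order is optimal. Consequently, balls and concentric shells are the only smooth containers in which a positive proportion of the modes of the Stokes equations, with or without exponential memory, escape normal controls acting on the whole boundary.
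\end{abstract}

\section{Introduction}

Throughout, $\Omega\subset\R^3$ is a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outward unit normal $n$. We do not assume that $\Omega$ is convex or that $\Gamma$ is connected. We write $(\cdot\,,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of $L^2(\Omega)$ or $L^2(\Omega)^3$, and we set
\[
H:=\{\,w\in L^2(\Omega)^3:\ \nabla\cdot w=0\text{ in }\Omega,\ w\cdot n=0\text{ on }\Gamma\,\}.
\]
The positive constants $C$ and $c$ depend only on $\Omega$ and may change from line to line. A smooth function is \emph{flat} at a point if it vanishes there with all its derivatives. A \emph{shell} is the region between two concentric spheres.

Consider the Stokes eigenvalue problem
\begin{equation}\label{stokes}
-\Delta\varphi+\nabla q=\lambda\varphi,\quad \nabla\cdot\varphi=0\quad\text{in }\Omega,\qquad \varphi=0\quad\text{on }\Gamma .
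\end{equation}
The number $N(\lambda)$ of eigenvalues not exceeding $\lambda$, counted with multiplicity, satisfies (see \cite{Met})
\begin{equation}\label{weyl}
N(\lambda)\sim\frac{|\Omega|}{3\pi^2}\,\lambda^{3/2}.
\end{equation}
We call an eigenfunction \emph{pressure-free} if its pressure is constant, that is, if it solves the overdetermined problem
\begin{equation}\label{pf}
\left\{\begin{array}{ll}
-\Delta u=\lambda u&\text{in }\Omega,\\
\nabla\cdot u=0&\text{in }\Omega,\\
u=0&\text{on }\Gamma.
\end{array}\right.
\end{equation}
Let $W_\lambda\subset C^\infty(\overline\Omega)^3$ be the space of real solutions to \eqref{pf}, let $W$ be the closed span of all the $W_\lambda$ in $H$, and put
\[
N_0(\lambda):=\sum_{\mu\le\lambda}\dim W_\mu .
\]

Fern\'andez-Cara, Machado and Souza \cite{FMS} proved that the Stokes equations with memory are not null controllable by means of an infinite family of pressure-free eigenfunctions of the ball. It is the absence of pressure that reduces their boundary observation to a normal derivative. We ask how special the ball is in this respect: \emph{in which domains is a positive proportion of the Stokes spectrum pressure-free?}

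Problem \eqref{pf} has appeared in several contexts. Dafermos \cite{Daf} showed that its solutions give the undamped vibrations of a clamped thermoelastic body. It has no nonzero solution if the Dirichlet Laplacian has simple spectrum, which is the generic situation; see \cite{LZ}. Its planar version obstructs the control of Stokes flows in cylinders by one scalar force; see \cite{LiZ} and \cite[Section 4.3]{FMS}.

In a simply connected plane domain, a stream function turns \eqref{pf} into Schiffer's problem. Berenstein \cite{Ber} proved that only the disk has infinitely many such eigenvalues. One eigenvalue is not enough, as shown by the recent counterexamples of Colbrook and Stepaniants and of Cao-Labora and de Dios Pont; see \cite{Sch} and its references. The extension of Berenstein's theorem to higher dimensions \cite{BY} concerns Dirichlet eigenfields that are gradients. Its analogue for \eqref{pf} is false in $\R^3$, since every solid of revolution has infinitely many pressure-free eigenfunctions.

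In three dimensions, the closest works are those of Lebeau and Zuazua \cite{LZ} and Burq and Lebeau \cite{BL} on the decay of thermoelastic waves. They analyze when high-frequency transversal waves stay transversal after reflection. To our knowledge, the number of exact solutions to \eqref{pf} in an arbitrary domain has not been studied.

Our main result answers the question above.

\begin{thm}\label{main}
Let $\Omega\subset\R^3$ be smooth, bounded and connected.
\begin{enumerate}
\item[(i)] If $\Omega$ is a ball or a shell, then $N_0(\lambda)/N(\lambda)\to1/2$ as $\lambda\to\infty$.
\item[(ii)] Otherwise, there exist $C,\delta>0$, depending on $\Omega$, such that $N_0(\lambda)\le C\lambda^{3/2-\delta}$ for $\lambda\geq1$. In particular, $N_0(\lambda)/N(\lambda)\to0$.
\end{enumerate}
\end{thm}

Part (i) is a count of the classical toroidal modes; the new statement is (ii). For two classes of domains we obtain the optimal exponent. We say that $p\in\Gamma$ is a \emph{spherical point} if, for some $\kappa\in\R$, the field
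\begin{equation}\label{Z}
Z(x):=n(p)+\kappa(x-p)
\end{equation}
is such that $Z\times n:\Gamma\to\R^3$ is flat at $p$. Since $Z$ is the gradient of $n(p)\cdot(x-p)+\kappa|x-p|^2/2$, this means that $\Gamma$ has a contact of infinite order at $p$ with a sphere or, if $\kappa=0$, with a plane.

\begin{thm}\label{sharp}
Let $\Omega$ be as in Theorem \ref{main}, and neither a ball nor a shell. Assume one of the following:
\begin{enumerate}
\item[(a)] $\Gamma$ has a spherical point;
\item[(b)] the set of points near which $\Gamma$ is not real analytic has Hausdorff dimension greater than $1$.
\end{enumerate}
Then $N_0(\lambda)\le C\lambda$. If $\Omega$ is also a solid of revolution, then $c\lambda\le N_0(\lambda)\le C\lambda$ for large $\lambda$.
\end{thm}

For example, an arbitrarily small displacement of the inner sphere of a shell lowers the order of $N_0$ from $\lambda^{3/2}$ to exactly $\lambda$.

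These results have a meaning for the system of \cite{FMS} when the control acts only by suction and blowing:
\begin{equation}\label{control}
\left\{\begin{array}{ll}
\displaystyle y_t-\Delta y-b\int_0^te^{-a(t-s)}\Delta y(\cdot,s)\,ds+\nabla q=0&\text{in }\Omega\times(0,T),\\[2mm]
\nabla\cdot y=0&\text{in }\Omega\times(0,T),\\
y=v\,n&\text{on }\Gamma\times(0,T),\\
y(\cdot,0)=0&\text{in }\Omega.
\end{array}\right.
\end{equation}
Here $a,T>0$ and $b\ge0$. Let $\mathcal R_T\subset H$ be the space of the states $y(\cdot,T)$ produced by scalar controls $v\in C_c^\infty(\Gamma\times(0,T))$ with $\int_\Gamma v(\cdot,t)\,d\Gamma=0$ for all $t$.

\begin{coro}\label{cor}
The closure of $\mathcal R_T$ in $H$ is $W^\perp$. Hence the projection of $\mathcal R_T$ on the span of the first $N(\lambda)$ Stokes modes has codimension $N_0(\lambda)$. The proportion of uncontrollable modes tends to $1/2$ in balls and shells and to $0$ in all other smooth bounded connected domains.
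\end{coro}

The proof of Theorem \ref{main} combines two arguments. The first is a quantitative form of a mechanism found in \cite{LZ,BL}. A pressure-free wave travelling along a chord is polarized orthogonally to the chord and to the normals at both ends, so these three vectors must be coplanar. If there is no spherical point, few chords have this property. This argument gives no saving when, for instance, $\Gamma$ contains a piece of a sphere. The second argument covers such cases. An exact identity shows that one spherical point forces all the wall stresses to be parallel on some open part of $\Gamma$. We then count Taylor coefficients at a point of that part, much as Cheng \cite{Ch} did to bound multiplicities.

Section \ref{sym} treats the symmetric domains. Theorem \ref{sharp} is proved in Section \ref{parallel}, Theorem \ref{main} in Section \ref{packets} and Corollary \ref{cor} in Section \ref{normal}. Section \ref{comments} contains a further consequence and some questions.

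\section{The pressure-free eigenfunctions of symmetric domains}\label{sym}

We begin with two identities that hold in any domain. If $\varphi$ solves \eqref{stokes}, its tangential derivatives vanish on $\Gamma$. Therefore the wall stress $\partial_n\varphi$ is tangent:
\begin{equation}\label{tangent}
n\cdot\partial_n\varphi=\nabla\cdot\varphi=0\quad\text{on }\Gamma.
\end{equation}
Next, let $u\in W_\lambda$, let $Z(x)=\kappa x+Z_0$ with $Z_0\in\R^3$, and set $w:=Z\cdot u$. Since $\Delta w=Z\cdot\Delta u+2\kappa\nabla\cdot u$, we get from \eqref{tangent}
\begin{equation}\label{Zu}
-\Delta w=\lambda w\ \text{ in }\Omega,\qquad w=0\ \text{ and }\ |\partial_nw|\le|Z\times n|\,|\partial_nu|\ \text{ on }\Gamma.
\end{equation}

\subsection{Balls and shells}

Let $\Omega$ be a ball or a shell centered at the origin. Let $E_\lambda$ be the eigenspace of the scalar Dirichlet Laplacian, and $E_\lambda^0$ the orthogonal complement of the radial functions in $E_\lambda$. The operator $L:=x\times\nabla$ commutes with $\Delta$ and differentiates along spheres. Thus $\psi\mapsto L\psi$ maps $E^0_\lambda$ injectively into $W_\lambda$.

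Conversely, let $u\in W_\lambda$. By \eqref{Zu}, the Cauchy data of $x\cdot u$ vanish on $\Gamma$, so $x\cdot u\equiv0$. Hence $u$ is tangent to each sphere $|x|=r$ in $\Omega$ and has zero surface divergence there. The function $L\cdot u=x\cdot(\nabla\times u)$ belongs to $E_\lambda$ and has zero spherical means, so it lies in $E_\lambda^0$. If it vanishes, then $u$ also has zero surface curl on each sphere, and therefore $u=0$. It follows that
\[
\dim W_\lambda=\dim E^0_\lambda .
\]
There are $O(\lambda^{1/2})$ radial modes with eigenvalue at most $\lambda$. Weyl's law for the Laplacian gives $N_0(\lambda)\sim|\Omega|\lambda^{3/2}/(6\pi^2)$. Together with \eqref{weyl}, this proves Theorem \ref{main}(i).

\subsection{Solids of revolution}

Let $\Omega$ be invariant under rotations about the $x_3$-axis, and use cylindrical coordinates. The fields $f(r,x_3)e_\theta$ are exactly those that are invariant under these rotations and change sign under reflections in meridian planes. They form a closed subspace of $L^2(\Omega)^3$ that reduces the vector Dirichlet Laplacian. The eigenfunctions in this subspace are divergence-free, so they solve \eqref{pf}.

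The Dirichlet form on this subspace is $2\pi\iint(|\nabla f|^2+r^{-2}f^2)\,r\,dr\,dx_3$. Apply the min-max principle with $f$ supported in a fixed square of the meridian section, away from the axis. We obtain
\begin{equation}\label{lower}
N_0(\lambda)\ge c\lambda\quad\text{for large }\lambda .
\end{equation}

\section{Domains with parallel wall stresses}\label{parallel}

From now on, $\{u_j\}$ is a real orthonormal basis of $W$, with $u_j\in W_{k_j^2}$ and $k_j>0$, and $g_j:=\partial_nu_j$. If $W$ is finite-dimensional, the upper bounds we want are trivial.

\subsection{The order of vanishing at a boundary point}

The following bound is of the type introduced in \cite{DF,JL}. We include its derivation.

\begin{claim}\label{order}
Let $K\ge1$ and let $F(x,s)=\sum_{k\le K}\cosh(ks)\phi_k(x)$ be a nonzero finite sum, where $-\Delta\phi_k=k^2\phi_k$ in $\Omega$ and $\phi_k=0$ on $\Gamma$. For every $p\in\Gamma$, the order of vanishing of $F$ at $(p,0)$ is at most $CK$.
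\end{claim}

\begin{proof}
Glue two copies of $\overline\Omega$ along $\Gamma$ using boundary normal coordinates. This gives a closed connected manifold $M$ with a Lipschitz metric, and the odd extension of $F$ is weakly harmonic on $M\times\R$. Normalize $\|F\|_{L^2(M\times(-2,2))}=1$. By the orthogonality of the $\phi_k$,
\[
\|F\|_{L^2(M\times(-1,1))}\ge ce^{-2K}.
\]

We use the three-ball inequality for uniformly elliptic equations in divergence form with Lipschitz coefficients \cite[Section 2]{ARRV}. For a fixed small $r_0$ and concentric balls with center in $M\times[-1,1]$, it gives
\[
\|F\|_{L^2(B_{r_0})}\le C\|F\|_{L^2(B_r)}^{\theta}\|F\|_{L^2(B_{Cr_0})}^{1-\theta},\qquad 0<r\le \frac{r_0}2,\quad \theta=\frac{c}{\log(1/r)}.
\]
The last factor is at most $1$. Apply the inequality once at $(p,0)$ with arbitrary $r$, and then with $r=r_0/2$ along finitely many chains of balls covering $M\times[-1,1]$. We find
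\[
ce^{-2K}\le C\|F\|_{L^2(B_r(p,0))}^{c/\log(1/r)} .
\]
If $F$ vanishes to order at least $d$, the last norm is $O(r^d)$. Letting $r\to0$ gives $ce^{-2K}\le Ce^{-cd}$, whence $d\le CK$.
\end{proof}

Choose coordinates with $p=0$ and $n(p)=e_3$, and parametrize $\Gamma$ near $p$ by $x'=(x_1,x_2)$. Let $F$ be as in Claim \ref{order} and let $P$ be its first nonzero homogeneous Taylor polynomial, of degree $d$. Then $P$ is harmonic in $(x,s)$ and vanishes for $x_3=0$. Consequently, $P$ is determined by
\[
Q(x',s):=\partial_3P(x',0,s),
\]
and $Q\ne0$. Since $x_3=O(|x'|^2)$ and $n=e_3+O(|x'|)$ on $\Gamma$, we also have
\begin{equation}\label{leading}
\partial_nF=Q(x',s)+O(|(x',s)|^{d})\quad\text{on }\Gamma\times\R .
\end{equation}
In particular, \emph{the normal derivative of a nonzero Dirichlet eigenfunction is nowhere flat on $\Gamma$}.

\subsection{Counting Taylor polynomials}

\begin{claim}\label{count}
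Suppose that there is a point $p\in\Gamma$ at which $g_i\times g_j$ is flat for all $i$ and $j$. Then $N_0(\lambda)\le C\lambda$.
\end{claim}

\begin{proof}
We keep the coordinates above. For $l\ge0$, let $\mathcal L_l$ be the space of divergence-free fields $R=(R^1(x'),R^2(x'),0)$, with components homogeneous polynomials of degree $l$, such that
\[
g=R+O(|x'|^{l+1})
\]
for some finite linear combination $g$ of the $g_j$.

We first show that $\dim\mathcal L_l\le1$. If $R,\widetilde R\in\mathcal L_l$, the assumption gives $R\times\widetilde R=0$. Write $R=(\partial_2f,-\partial_1f,0)$ with $f$ homogeneous of degree $l+1$, and similarly for $\widetilde R$. Then $df\wedge d\tilde f=0$. Contracting with the Euler field, we get $f\,d\tilde f=\tilde f\,df$. Thus $f$ and $\tilde f$ are proportional.

Now let $K\geq1$ and consider the space
\[
\mathcal U:=\Big\{\,U(x,s)=\sum_{k_j\le K}c_j\cosh(k_js)\,u_j(x):\ c_j\in\R\,\Big\},
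\]
of dimension $N_0(K^2)$. Let $\mathcal U^d$ be the subspace of fields vanishing to order at least $d$ at $(p,0)$. We have $\mathcal U^1=\mathcal U$. By Claim \ref{order}, applied to the components, $\mathcal U^d=\{0\}$ for $d>CK$.

For $U\in\mathcal U^d$, let $P$ be its Taylor term of degree $d$ and let $Q=\partial_3P|_{x_3=0}$. The linear map $U\mapsto Q$ has kernel $\mathcal U^{d+1}$. The field $P$ is harmonic, vanishes on $x_3=0$ and satisfies $\nabla_x\cdot P=0$. Hence, on $x_3=0$,
\[
Q^3=-\partial_1P^1-\partial_2P^2=0,\qquad
\partial_1Q^1+\partial_2Q^2=-\partial_3^2P^3=(\partial_1^2+\partial_2^2+\partial_s^2)P^3=0 .
\]
Write $Q=\sum_{l=0}^{d-1}s^{d-1-l}R_l(x')$. Each $R_l$ is horizontal, divergence-free and homogeneous of degree $l$. By \eqref{leading} and Taylor's formula,
\[
\partial_s^{\,d-1-l}\partial_nU(\cdot,0)=(d-1-l)!\,R_l+O(|x'|^{l+1}).
\]
The left-hand side is a linear combination of the $g_j$, so $R_l\in\mathcal L_l$. Therefore $\dim(\mathcal U^d/\mathcal U^{d+1})\le d$, and
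\[
N_0(K^2)\le\sum_{d\le CK}d\le CK^2. \qedhere
\]
\end{proof}

\subsection{Boundaries with a spherical point}\label{sphsec}

Let $p$ be a spherical point, with $Z$ as in \eqref{Z}. By \eqref{Zu}, the function $Z\cdot u_j$ solves the Dirichlet eigenvalue problem and its normal derivative is flat at $p$. By the observation following \eqref{leading},
\begin{equation}\label{Zzero}
Z\cdot u_j\equiv0\quad\text{in }\Omega,\quad\text{for every }j.
\end{equation}
Taking normal derivatives, we see that every $g_j$ is orthogonal to $Z$ on the whole of $\Gamma$. It is also orthogonal to $n$. If $Z\times n\ne0$ at some point of $\Gamma$, all the $g_j$ are parallel to $Z\times n$ near that point, and Claim \ref{count} gives $N_0(\lambda)\le C\lambda$.

Suppose instead that $Z\times n\equiv0$. Then $\kappa\ne0$, because the normals to $\Gamma$ take all directions. Write $Z=\kappa(x-x_0)$. The function $|x-x_0|$ is locally constant on $\Gamma$, so every component of $\Gamma$ is a sphere centered at $x_0$. As $\Omega$ is bounded and connected, it is a ball or a shell. This proves the upper bound of Theorem \ref{sharp} under assumption (a).

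\subsection{Non-analytic boundaries}

\begin{claim}\label{analytic}
If $g_i(p)\times g_j(p)\ne0$ for some $i,j$, then $\Gamma$ is real analytic near $p$.
\end{claim}

\begin{proof}
We use the hodograph method of Kinderlehrer, Nirenberg and Spruck \cite{KNS}. Take $p=0$, with $e_3$ as inner normal. Set $u=u_i$ and $\tilde u=u_j$. The vectors $X=\partial_3u(0)$ and $Y=\partial_3\tilde u(0)$ are horizontal and independent. After rotating the axes and multiplying $u$ by a constant, we may assume that $X=e_1$.

The map $x\mapsto z=(x_1,x_2,u^1(x))$ has the identity as differential at $0$. It sends a neighborhood of $0$ in $\overline\Omega$ onto a neighborhood of $0$ in $\{z_3\ge0\}$. As new unknowns we take $\psi(z)=x_3$ and the five other components $f^1,\dots,f^5$ of $(u,\tilde u)$, regarded as functions of $z$. Second derivatives in $x$ become quasilinear expressions with analytic coefficients. At the origin, for any of the six components $F$ of $(u,\tilde u)$, they read
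\begin{equation}\label{hodo}
\partial_{x_l}\partial_{x_m}F=\partial_{z_l}\partial_{z_m}F-\partial_3F(0)\,\partial_{z_l}\partial_{z_m}\psi .
\end{equation}
Thus the six Helmholtz equations become an analytic second-order system. Its principal parts at $0$ are $-\Delta\psi$ and $\Delta f^\nu-\partial_3f^\nu(0)\Delta\psi$, so it is elliptic.

On $z_3=0$ we have the six analytic boundary conditions
\[
f^1=\dots=f^5=0,\qquad X\cdot\nabla_x(\nabla_x\cdot u)+Y\cdot\nabla_x(\nabla_x\cdot\tilde u)=0.
\]
By \eqref{hodo}, the principal part of the last one at $0$ is $-[(X\cdot\nabla)^2+(Y\cdot\nabla)^2]\psi$ plus second derivatives of the $f^\nu$. For $\xi\in\R^2\setminus\{0\}$, the decaying solutions of the frozen principal system with tangential frequency $\xi$ are $(\hat\psi,\hat f)e^{i\xi\cdot z'-|\xi|z_3}$. The first five conditions give $\hat f=0$. The last one then gives $[(X\cdot\xi)^2+(Y\cdot\xi)^2]\hat\psi=0$, so $\hat\psi=0$. This is the complementing condition.

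By Morrey's theorem (\cite[Section 6.8]{Mor}; see also \cite{KNS}), a smooth solution to an analytic elliptic system with analytic complementing boundary conditions on a flat boundary is analytic up to that boundary. Since $\Gamma$ is the graph of $\psi(\cdot,0)$, the claim follows.
\end{proof}

Assume (b), and let $S$ be the set of non-analytic points. By \eqref{tangent}, $g_i\times g_j=f_{ij}n$ for smooth scalar functions $f_{ij}$, which vanish on $S$ by Claim \ref{analytic}. In a chart, every zero of finite order of $f_{ij}$ belongs to one of the one-dimensional manifolds $\{\partial^\alpha f_{ij}=0,\ \nabla\partial^\alpha f_{ij}\ne0\}$. Countably many of these cannot cover $S$. Hence all the $f_{ij}$ are flat at some point of $S$, and Claim \ref{count} applies. In view of \eqref{lower}, Theorem \ref{sharp} is proved.

\section{Domains without spherical points}\label{packets}

By Theorem \ref{sharp}, it remains to prove Theorem \ref{main}(ii) when $\Gamma$ has no spherical point. We assume this throughout the section.

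\subsection{Coplanar normals}

Define
\[
D(z,z'):=\det\big(n(z),n(z'),z-z'\big),\qquad z,z'\in\Gamma.
\]

\begin{claim}\label{sublevel}
The function $D$ is nowhere flat on $\Gamma\times\Gamma$. Consequently, there is an integer $m\ge1$ such that the set $\{|D|<\eps\}$ has measure at most $C\eps^{1/m}$ for $0<\eps<1$.
\end{claim}

\begin{proof}
Equip $\R^3\times\R^3$ with the nondegenerate symmetric form $\langle(A,B),(A',B')\rangle=A\cdot B'+A'\cdot B$. Let $\ell(z)=(n(z),z\times n(z))$ be the Pl\"ucker vector of the normal line at $z$. Then
\[
D(z,z')=\langle\ell(z),\ell(z')\rangle,\qquad \langle\ell,\ell\rangle\equiv0.
\]
For $p\in\Gamma$, let $V_p$ be the span of $\ell(p)$ and of the derivatives of all orders of $\ell$ at $p$. Take $p=0$ and $n(p)=e_3$, and let $e_1,e_2$ be principal directions, with $\partial_in(p)=\kappa_ie_i$. Then $V_p$ contains the independent vectors
\begin{equation}\label{gen}
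\ell(p)=(e_3,0),\qquad \partial_i\ell(p)=(\kappa_ie_i,\,e_i\times e_3),\quad i=1,2.
\end{equation}
A change of Euclidean coordinates acts on $\ell$ by an invertible linear map. So $\dim V_{p'}\ge3$ for every $p'\in\Gamma$.

Suppose that $D$ is flat at $(p,p')$, where $p'=p$ is allowed. Then $V_p$ and $V_{p'}$ are orthogonal, so both have dimension $3$ and \eqref{gen} is a basis of $V_p$. The vector $\ell(p)$ is orthogonal to this basis, and therefore to $\partial_1\partial_2\ell(p)$. Differentiating $\langle\ell,\ell\rangle=0$ twice, we find
\[
0=\langle\partial_1\ell(p),\partial_2\ell(p)\rangle=\kappa_1-\kappa_2 .
\]
Let $\kappa$ be the common value. The linear map $(A,B)\mapsto e_3\times A+\kappa B$ annihilates the vectors \eqref{gen}, hence all of $V_p$. It sends $\ell(z)$ to $(e_3+\kappa z)\times n(z)$, which is therefore flat at $p$. So $p$ is a spherical point, a contradiction.

By compactness, $\Gamma\times\Gamma$ is covered by finitely many coordinate boxes, on each of which a derivative of $D$ in one coordinate direction, of some order $m'\geq0$, is bounded away from zero. If $m'\ge1$ and $|f^{(m')}|\ge c$ on an interval, then $|\{|f|<\eps\}|\le C\eps^{1/m'}$ there; see \cite{CCW}. The estimate follows from Fubini's theorem.
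\end{proof}

\subsection{Good chords}

Fix $\rho\in C^\infty(\R^3)$, negative in $\Omega$, positive outside $\overline\Omega$, equal to the signed distance near $\Gamma$ and equal to $1$ outside a ball. For $(x,\omega)\in\Omega\times S^2$, put $f(\sigma)=\rho(x+\sigma\omega)$. Let $\sigma_-<0<\sigma_+$ be the first zeros of $f$ on each side of $0$, and set $z_\pm=x+\sigma_\pm\omega$. For small $\eps>0$, we call $(x,\omega)$ \emph{good} if
\begin{enumerate}
\item[(G1)] $\rho(x)<-\eps^2$;
\item[(G2)] $|f'(\sigma)|\ge\eps$ whenever $|f(\sigma)|\le\eps^2$;
\item[(G3)] $|D(z_+,z_-)|\ge\eps$.
\end{enumerate}

\begin{claim}\label{bad}
The pairs that are not good form a set of measure at most $C\eps^{1/m}$ in $\Omega\times S^2$.
\end{claim}

\begin{proof}
Condition (G1) fails on a set of measure $O(\eps^2)$.

If (G2) fails at $\sigma_0$, then $|\sigma_0|\le C$. By Taylor's formula, for $|\sigma-\sigma_0|\le\eps$ the pair $(x+\sigma\omega,\omega)$ belongs to
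\[
E:=\{(z,\omega)\in\R^3\times S^2:\ |\rho(z)|\le C\eps^2,\ |\nabla\rho(z)\cdot\omega|\le C\eps\}.
\]
We have $|E|\le C\eps^3$, and the maps $(x,\omega)\mapsto(x+\sigma\omega,\omega)$ preserve measure. Integrating in $\sigma$ over a bounded interval, we see that (G2) fails on a set of measure at most $C|E|/\eps\le C\eps^2$.

Finally, write $x=z_-+\theta(z_+-z_-)$ with $0<\theta<1$, and $\omega=(z_+-z_-)/|z_+-z_-|$. The Jacobian of the map $(z_+,z_-,\theta)\mapsto(x,\omega)$ is
\[
\frac{|n(z_+)\cdot\omega|\,|n(z_-)\cdot\omega|}{|z_+-z_-|}.
\]
It is bounded, since $|n(z_+)\cdot\omega|\le C|z_+-z_-|$. By Claim \ref{sublevel}, (G3) fails on a set of measure at most $C\eps^{1/m}$.
\end{proof}

\subsection{Estimate along a good chord}

For small $h>0$, let $J_h:=\{j:1\le hk_j\le2\}$. Given complex numbers with $\sum_{j\in J_h}|c_j|^2=1$, set
\[
U(\cdot,t):=\sum_{j\in J_h}c_je^{-ithk_j^2/2}u_j .
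\]
Then $U_t=\frac{ih}2\Delta U$, $\|U\|=1$, $\|\nabla U\|\le2/h$ and $\|U_t\|\le2/h$. With $T_0:=4(\operatorname{diam}\Omega+1)$, we have
\begin{equation}\label{hidden}
\int_{-T_0}^{T_0}\!\int_\Gamma|h\,\partial_nU|^2\,d\Gamma\,dt\le C .
\end{equation}
Indeed, let $X$ be a smooth real extension of $n$ and let $V$ be a component of $U$. Rellich's identity and the equation give
\[
\int_\Gamma|\partial_nV|^2
=2\operatorname{Re}\int_\Omega\Delta V\,X\cdot\nabla\overline V+O(\|\nabla V\|^2)
=\frac2h\operatorname{Im}\Big(\frac d{dt}\int_\Omega V\,X\cdot\nabla\overline V+\int_\Omega(\nabla\cdot X)V\,\overline V_t\Big)+O(h^{-2}),
\]
and \eqref{hidden} follows by integration in time. Taking a single mode, we get $\|g_j\|_{L^2(\Gamma)}\le C/h$ for $j\in J_h$.

We test the eigenfunctions against the Gaussian wave packets
\[
G_{x,\xi}(z):=(\pi h)^{-3/4}\exp\Big(\frac{i\xi\cdot(z-x)}h-\frac{|z-x|^2}{2h}\Big),
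\]
which have unit norm in $L^2(\R^3)$. Put
\[
\beta_j(x,\xi):=\int_\Omega u_j\,\overline{G_{x,\xi}}\,dz\in\mathbb C^3,\qquad \mathcal M(x,\xi):=\sum_{j\in J_h}|\beta_j(x,\xi)|^2 .
\]
By Bessel's inequality, $\mathcal M\le3$ everywhere.

\begin{claim}\label{packet}
If $1/4\le|\xi|\le5$ and $(x,\xi/|\xi|)$ is good, then $\mathcal M(x,\xi)\le Ch\,\eps^{-12}$.
\end{claim}

\begin{proof}
Let $\omega=\xi/|\xi|$ and
\[
\beta:=\sum_{j\in J_h} c_j\beta_j=\int_\Omega U(z,0)\,\overline{G_{x,\xi}(z)}\,dz.
\]
We estimate the scalar products of $\beta$ with $\omega$, $n(z_+)$ and $n(z_-)$.

Since $U$ is divergence-free and vanishes on $\Gamma$, we have $\int_\Omega U\cdot\nabla\overline{G_{x,\xi}}=0$. As $h\nabla\overline{G_{x,\xi}}=-(i\xi+z-x)\overline{G_{x,\xi}}$, this yields
\begin{equation}\label{b1}
|\omega\cdot\beta|\le4\big\||z-x|\,G_{x,\xi}\big\|\le Ch^{1/2}.
\end{equation}

Let $\sigma_1$ be the first positive number with $f(\sigma_1)=-\eps^2$. By (G1), $f'(\sigma_1)\ge0$. By (G2), $f'\ge\eps$ from $\sigma_1$ until $f$ reaches $\eps^2$, at some $\sigma_2\le\sigma_1+2\eps$. Thus $\sigma_1<\sigma_+<\sigma_2$, and
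\[
|f(\sigma)|\ge c\,\eps^2|\sigma-\sigma_+|\quad\text{on }[0,\sigma_2].
\]
For $z\in\Gamma$, we have $|f(\sigma)|\le C|z-x-\sigma\omega|$ and $|z-z_+|\le|z-x-\sigma\omega|+|\sigma-\sigma_+|$. Therefore
\begin{equation}\label{dist}
|z-z_+|+|\sigma-\sigma_+|\le C\eps^{-2}|z-x-\sigma\omega|,\qquad z\in\Gamma,\quad0\le\sigma\le\sigma_2 .
\end{equation}

Let $G$ be the solution to $G_t=\frac{ih}2\Delta G$ in $\R^3$ with $G(\cdot,0)=G_{x,\xi}$. Explicitly,
\[
|G(z,t)|^2=\big(\pi h(1+t^2)\big)^{-3/2}\exp\Big(-\frac{|z-x-t\xi|^2}{h(1+t^2)}\Big).
\]
Set $\tau=\sigma_2/|\xi|\le T_0$. By Green's formula,
\begin{equation}\label{green}
\beta=\int_\Omega U(z,\tau)\overline{G(z,\tau)}\,dz-\frac{ih}2\int_0^\tau\!\!\int_\Gamma\partial_nU\,\overline G\,d\Gamma\,dt .
\end{equation}
The point $x+\tau\xi$ lies at distance at least $c\eps^2$ from $\Omega$. By Chebyshev's inequality, the first term in \eqref{green} is bounded by $Ch^{1/2}\eps^{-2}$. For the second one, \eqref{tangent} gives
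\[
|n(z_+)\cdot\partial_nU(z,t)|=|(n(z_+)-n(z))\cdot\partial_nU(z,t)|\le C|z-z_+|\,|\partial_nU(z,t)| .
\]
The area of $\Gamma$ inside a ball of radius $r$ is at most $Cr^2$. Hence \eqref{dist}, with $\sigma=t|\xi|$, implies
\[
\int_0^\tau\!\!\int_\Gamma|z-z_+|^2|G|^2\,d\Gamma\,dt\le Ch^{-3/2}\big(h^{1/2}\eps^{-2}\big)^5=Ch\,\eps^{-10}.
\]
We now multiply \eqref{green} by $n(z_+)$ and use \eqref{hidden} and the Cauchy--Schwarz inequality. The same argument for negative times applies at $z_-$. The result is
\begin{equation}\label{b2}
|n(z_\pm)\cdot\beta|\le Ch^{1/2}\eps^{-5}.
\end{equation}

By (G3), the unit vectors $n(z_+)$, $n(z_-)$ and $\omega$ have a determinant of modulus at least $c\eps$. So \eqref{b1} and \eqref{b2} give $|\beta|\le Ch^{1/2}\eps^{-6}$. Taking the supremum over $(c_j)$ for each of the three components of $\beta$ proves the claim.
\end{proof}

\subsection{End of the proof of Theorem \ref{main}}

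Extend $u_j$ by zero, and let $\hat u_j$ be its unitary Fourier transform. By Plancherel's theorem,
\[
d\mu_j:=(2\pi h)^{-3}|\beta_j(x,\xi)|^2\,dx\,d\xi
\]
is a probability measure on $\R^6$. Its marginals are the convolutions of $|u_j(x)|^2$ and of $h^{-3}|\hat u_j(\xi/h)|^2$ with the Gaussian $(\pi h)^{-3/2}e^{-|\cdot|^2/h}$. For $j\in J_h$, Chebyshev's inequality gives
\[
\mu_j\{\operatorname{dist}(x,\Omega)>h^{1/4}\}\le Ch^{1/2},\qquad \mu_j\{|\xi|>5\}\le\frac{4+3h/2}{25}.
\]
To treat small $\xi$, note that $(\Delta+k_j^2)u_j=-g_j\,d\Gamma$ in $\R^3$. By the trace theorem, $\|g_j\,d\Gamma\|_{H^{-3/4}(\R^3)}\le C/h$. Thus
\[
\mu_j\{|\xi|<1/4\}\le Ch+\int_{|\eta|\le1/(2h)}|\hat u_j|^2\,d\eta\le Ch+Ch^4h^{-3/2}h^{-2}\le Ch^{1/2}.
\]
For small $h$, it follows that each $\mu_j$ with $j\in J_h$ gives mass at least $1/2$ to
\[
\mathcal K:=\{(x,\xi):\ \operatorname{dist}(x,\Omega)\le h^{1/4},\ 1/4\le|\xi|\le5\}.
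\]

We sum over $j\in J_h$. On the good pairs we use Claim \ref{packet}. On the rest of $\mathcal K$ we use $\mathcal M\le3$ and Claim \ref{bad}. This gives
\[
\#J_h\le2(2\pi h)^{-3}\iint_{\mathcal K}\mathcal M\,dx\,d\xi\le Ch^{-3}\big(h\,\eps^{-12}+\eps^{1/m}+h^{1/4}\big).
\]
With $\eps=h^{1/13}$, we get $\#J_h\le Ch^{-3+1/(13m)}$. Summing over dyadic values of $h$, we conclude that
\[
N_0(\lambda)\le C\lambda^{3/2-1/(26m)} .
\]
Theorem \ref{main} is proved.

\section{Control by suction and blowing}\label{normal}

We prove Corollary \ref{cor} by the usual duality argument. Let $\{\varphi_j\}$ be an orthonormal basis of $H$ formed by solutions to \eqref{stokes}, with eigenvalues $\lambda_j$ and pressures $q_j$. For $f\in C^\infty(\Gamma)$ with zero mean, let $\mathcal Df$ be the stationary Stokes flow with boundary value $fn$. By Green's formula and \eqref{tangent},
\begin{equation}\label{lift}
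\lambda_j(\mathcal Df,\varphi_j)=\int_\Gamma fq_j\,d\Gamma .
\end{equation}
Since $\Delta\mathcal Dv$ is a gradient, $y-\mathcal Dv$ solves \eqref{control} with zero boundary value and right-hand side $-\mathcal Dv_t$. Therefore
\begin{equation}\label{duhamel}
(y(\cdot,T),\varphi_j)=-\int_0^T\alpha_j(T-t)\,(\mathcal Dv_t(\cdot,t),\varphi_j)\,dt,
\end{equation}
where, as in \cite{FMS},
\[
\alpha_j''+(\lambda_j+a)\alpha_j'+\lambda_j(a+b)\alpha_j=0,\qquad\alpha_j(0)=1,\quad\alpha_j'(0)=-\lambda_j .
\]
The characteristic roots have negative real part. For large $j$ they are real and their distance is asymptotic to $\lambda_j$, so these $\alpha_j$ are uniformly bounded in the half-plane $\operatorname{Re}t\ge0$. Formulas \eqref{lift} and \eqref{duhamel} show that $\mathcal R_T\subset W^\perp$.

Conversely, let $\phi\in H$ be orthogonal to $\mathcal R_T$. Fix $f$ as above and set $d_j=(\phi,\varphi_j)(\mathcal Df,\varphi_j)$, so that $\sum|d_j|<\infty$. Taking $v=\chi(t)f(x)$ with arbitrary $\chi\in C_c^\infty(0,T)$, we see that $\sum d_j\alpha_j$ is constant on $(0,T)$. By analyticity, it is constant on $(0,\infty)$.

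The Laplace transform of $\alpha_j$ at $s>0$ is $s^{-1}\zeta/(\zeta+\lambda_j)$, where $\zeta=s(s+a)/(s+a+b)$. Thus the meromorphic function $\sum d_j\zeta/(\zeta+\lambda_j)$ is constant for $\zeta>0$, and its residues vanish:
\[
\sum_{\lambda_j=\lambda}d_j=0\quad\text{for every eigenvalue }\lambda.
\]
By \eqref{lift}, the pressure of the projection of $\phi$ on each eigenspace is orthogonal on $\Gamma$ to every $f$ with zero mean. So this pressure is constant on $\Gamma$ and, being harmonic, it is constant in $\Omega$. Hence $\phi\in W$ and $\overline{\mathcal R_T}=W^\perp$. The other assertions follow from the definition of $N_0$ and Theorem \ref{main}.

\section{Additional comments and questions}\label{comments}

\subsection{Two spherical points}

Suppose that $\Gamma$ has two spherical points whose fields \eqref{Z} are linearly independent. Then a single nonzero solution $u$ to \eqref{pf} forces $\Omega$ to be a solid of revolution.

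Indeed, by \eqref{Zzero}, $u$ is orthogonal to both fields. Its extension by zero is divergence-free in $\R^3$. If both fields were constant, $u$ would have a fixed direction and would be constant along that direction, which is impossible. So the two fields span the same space as $x-x_0$ and a constant vector $e$. Then $u=fe_\theta$ in cylindrical coordinates about the axis $x_0+\R e$, and $\partial_\theta f=0$. The support of $u$ is therefore invariant under rotations. By interior analyticity, this support is $\overline\Omega$.

The same argument gives $W=\{0\}$ if $\Gamma$ contains two non-parallel planar patches, however small. In that case \eqref{control} is approximately controllable.

\subsection{The optimal exponent}

We have not proved that $N_0(\lambda)=O(\lambda)$ in every domain other than a ball or a shell, and the exponent $\delta$ in Theorem \ref{main} depends on the domain. By Theorem \ref{sharp}, a domain violating the linear bound would have no spherical point, and its boundary would be analytic outside a set of Hausdorff dimension at most one. We expect that there is no such domain.

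\subsection{Solids of revolution}

Does the lower bound \eqref{lower} characterize the solids of revolution among smooth domains? A stronger statement would be that $\dim W=\infty$ already implies axial symmetry. This would be the exact three-dimensional counterpart, for \eqref{pf}, of Berenstein's theorem.

\end{document}
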